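# The Exact Minimax Constant of Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret of stochastic linear bandits with changing action sets. In every fixed dimension $d\ge2$, with adaptively chosen action sets and standard Gaussian noise, the minimax regret over $T$ rounds is
$$(d-1)\sqrt{T\log T}+O(\sqrt T\log\log T).$$
Previous results identify only the order $d\sqrt{T\log T}$. When the action sets are chosen in advance, we show that the constant is still $(1-o(1))d$ as $d$ grows. We also give a deterministic index algorithm, Lin-DVB, which attains the constant $d$. Its guarantee holds at every horizon and requires only that the noise has bounded variance.

## 1 Introduction

Linear contextual bandits are a standard model for repeated decisions with side information, such as advertisement selection (Abe et al., 2003) and news recommendation (Li et al., 2010). In each round the learner receives a set of feature vectors, selects one, and observes a noisy linear reward. Its performance is measured by the cumulative regret against the best available actions.

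Optimistic algorithms have regret $d\sqrt T$ up to logarithmic factors (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010), and the usual bound for OFUL is $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). The logarithms can be removed when the action set is fixed (Wang, 2026; Gopalan, 2026). When it changes, Li et al. (2019) proved a lower bound of order $d\sqrt{T\log T}$. This order is attained up to iterated logarithms by Li et al. (2021), and up to a constant by Feel-Good Thompson sampling (Zhang, 2022). Jin (2026) found the dependence on the number of actions for adaptive action sets, up to logarithmic factors. To our knowledge, the leading constant has remained undetermined in every dimension $d\ge2$.

We prove that this constant is $d-1$ for adaptive action sets. For oblivious action sets we locate it between $d-O(\sqrt{d\log d})$ and $d-1$. We also show that the constant $d$ is attained by an algorithm with the same cost per round as OFUL, which uses no confidence set, data splitting or sampling.

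Section 2 describes the model and the algorithm. Section 3 states the results and Section 4 proves them. Section 5 discusses implementation.

## 2 Linear contextual bandits and the Lin-DVB algorithm

### 2.1 Sequential decisions and cumulative regret

Let $d\ge2$. We write $|x|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\|x\|_M^2=x^\top Mx$. Logarithms are natural.

The unknown parameter is $\theta\in\mathbb B$. In round $t\le T$, the learner sees a nonempty compact set $A_t\subset\mathbb B$, selects $x_t\in A_t$, and observes $y_t=\langle x_t,\theta\rangle+\epsilon_t$. The instantaneous and cumulative regrets are
$$r_t=\max_{x\in A_t}\langle x-x_t,\theta\rangle\in[0,2],\qquad R_T=\sum_{t=1}^Tr_t .$$

### 2.2 The minimax framework

**Environments.** An environment is a pair formed by a parameter $\theta\in\mathbb B$ and a measurable rule that selects $A_t$ from the past actions and rewards. It is *oblivious* if the rule ignores the past. Randomized rules are mixtures of deterministic ones, so they do not change the worst case.

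**Minimax regret.** For independent $\mathcal N(0,1)$ noise, define
$$\mathcal R(d,T)=\inf_{\text{policies}}\ \sup_{\text{environments}}\mathbb E R_T .$$
Policies may be randomized and may depend on $T$. Restricting the supremum to oblivious environments defines $\mathcal R^{\rm obl}(d,T)\le\mathcal R(d,T)$.

### 2.3 The Discounted Variance Bonus algorithm

**Algorithm 1: Lin-DVB, with parameter $\alpha>0$.** Set $\mu_1=0$ and $V_1=dI$, and write $\sigma_t^2(x)=x^\top V_t^{-1}x$. For $t=1,\dots,T$:

1. Play $x_t\in\arg\max_{x\in A_t}\ \langle x,\mu_t\rangle+\sigma_t^2(x)/(2\alpha)$ and observe $y_t$.
2. If $\sigma_t^2(x_t)\le4\alpha$, set $(w_t,z_t)=(x_t,\,y_t-\alpha)$. Otherwise set $(w_t,z_t)=\frac{2\sqrt\alpha}{\sigma_t(x_t)}\,(x_t,y_t)$.
3. With $s_t=\sigma_t^2(w_t)$, update
$$\mu_{t+1}=\mu_t+\frac{z_t-\langle w_t,\mu_t\rangle}{1+s_t}\,V_t^{-1}w_t,\qquad V_{t+1}=\frac{V_t+(2+s_t)w_tw_t^\top}{1+\alpha^2}.$$

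Step 2 ensures that $s_t\le4\alpha$ and $|w_t|\le1$.

**The bonus.** The bonus is proportional to the variance. This allows the variance of the unknown optimal action to cancel in the analysis, as in Contal et al. (2014). The regret bounds of that paper were withdrawn in an erratum, and we use none of them. Related $1/n$ bonuses appear in Kolter and Ng (2009) and Lee and Oh (2025).

**The estimator.** The update differs from least squares in three ways.

- The matrix undergoes a space dilation (Shor, 1985), which makes the change in the normalized error explicit. Related constructions are the online Newton step (Hazan et al., 2007) and adaptive estimating equations (Ying et al., 2023).
- The matrix is discounted, as in nonstationary bandits (Russac et al., 2019), although $\theta$ is constant. This controls the normalized error on average over time.
- The reward is shifted by $\alpha$, which compensates for the prediction error at the selected action. The shift plays a role similar to the optimistic tilt of Zhang (2022).

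## 3 Main results

### 3.1 Regret bound for the Lin-DVB algorithm

**Theorem 1 (Regret of Lin-DVB).** *Suppose that, given the past and $x_t$, the noise $\epsilon_t$ has mean zero and variance at most one. Let $L=1+\log(1+4T/d^2)$ and $\alpha=\sqrt{L/T}$. For every $T\ge1$ and every environment, Algorithm 1 satisfies*
$$\mathbb ER_T\le d\sqrt{TL}+3dL .$$

The proof is in Section 4.1. For fixed $d$, the bound is $(d+o(1))\sqrt{T\log T}$.

### 3.2 The minimax constant

**Theorem 2 (Adaptive action sets).** *For every $d\ge2$ there is a constant $C_d$ such that, for all sufficiently large $T$,*
$$-C_d\sqrt T\ \le\ \mathcal R(d,T)-(d-1)\sqrt{T\log T}\ \le\ C_d\sqrt T\log\log T .$$

The upper bound is proved in Section 4.2 and the lower bound in Section 4.3. One dimension is saved because the best action depends only on the direction of $\theta$. The policy that realizes this saving is obtained by duality and is not explicit. Together, the two theorems show how much the explicit algorithm can lose.

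**Corollary 1.** *As $T\to\infty$, the worst-case regret of Lin-DVB is at most $\big(\frac d{d-1}+o(1)\big)\mathcal R(d,T)$.*

The next result, also proved in Section 4.3, shows that oblivious action sets are almost as hard when the dimension is large.

**Theorem 3 (Oblivious action sets).** *There is a universal constant $C$ such that, for every $d\ge2$,*
$$d-C\sqrt{d\log d}\ \le\ \liminf_{T\to\infty}\frac{\mathcal R^{\rm obl}(d,T)}{\sqrt{T\log T}}\ \le\ \limsup_{T\to\infty}\frac{\mathcal R^{\rm obl}(d,T)}{\sqrt{T\log T}}\ \le\ d-1 .$$

## 4 Theoretical analysis

### 4.1 Analysis of the Lin-DVB algorithm

Let $e_t=\mu_t-\theta$, $\Phi_t=\|e_t\|_{V_t}^2$ and $\zeta_t=z_t-\langle w_t,\theta\rangle$. We begin with two exact identities.

**Lemma 1.** *For all $t$,*
$$(1+\alpha^2)\Phi_{t+1}=\Phi_t+2\zeta_t\langle w_t,e_t\rangle+s_t\zeta_t^2,\qquad \frac{\det V_{t+1}}{\det V_t}=\frac{(1+s_t)^2}{(1+\alpha^2)^d}.$$

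*Proof.* Let $M=I+V_t^{-1}w_tw_t^\top$. Then $\det M=1+s_t$ and $M^\top V_tM=(1+\alpha^2)V_{t+1}$, which gives the second identity. The update of the mean reads
$$e_{t+1}=e_t+\frac{\zeta_t-\langle w_t,e_t\rangle}{1+s_t}V_t^{-1}w_t .$$
Since $MV_t^{-1}w_t=(1+s_t)V_t^{-1}w_t$, we get $Me_{t+1}=e_t+\zeta_tV_t^{-1}w_t$. Taking squared $V_t$-norms gives the first identity. ∎

Because $\langle w_t,e_t\rangle^2\le4\alpha\Phi_t$, induction shows that each $\Phi_t$ is integrable. Let $\mathbb E_t$ denote expectation given the past and $x_t$.

**Lemma 2.** *For all $t$,*
$$2\alpha r_t+(1+\alpha^2)\,\mathbb E_t[\Phi_{t+1}-\Phi_t]\le(2+\alpha^2)s_t .$$

*Proof.* Suppose first that $\sigma_t^2(x_t)\le4\alpha$, and let $x^\star$ be a best action in $A_t$. By Young's inequality and the choice of $x_t$,
$$\langle x^\star,\theta\rangle\le\langle x^\star,\mu_t\rangle+\frac{\sigma_t^2(x^\star)}{2\alpha}+\frac\alpha2\Phi_t\le\langle x_t,\mu_t\rangle+\frac{s_t}{2\alpha}+\frac\alpha2\Phi_t .$$
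Hence
$$2\alpha r_t\le\alpha^2\Phi_t+2\alpha\langle x_t,e_t\rangle+s_t .$$
In this case $\zeta_t=\epsilon_t-\alpha$, so Lemma 1 gives
$$(1+\alpha^2)\,\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\alpha^2\Phi_t-2\alpha\langle x_t,e_t\rangle+(1+\alpha^2)s_t .$$
Adding the last two inequalities proves the claim.

In the other case $s_t=4\alpha\ge2\alpha r_t$, and $\zeta_t$ is conditionally centered with variance at most one. Lemma 1 then gives $(1+\alpha^2)\mathbb E_t[\Phi_{t+1}-\Phi_t]\le s_t$, and the claim follows. ∎

The following lemma sums these inequalities and completes the proof of Theorem 1.

**Lemma 3.** *If $\alpha\le1/2$, then $2\alpha\,\mathbb ER_T\le(1+3\alpha)\,d\,(L+T\alpha^2)$.*

*Proof.* We have $2+s_t\le4$, so $\operatorname{tr}V_{T+1}\le d^2+4T$. By the arithmetic-geometric mean inequality, $\log(\det V_{T+1}/\det V_1)\le d(L-1)$. Lemma 1 therefore yields
$$2\sum_t\log(1+s_t)\le d(L-1+T\alpha^2).$$
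Since $s\le(1+s/2)\log(1+s)$ for $s\ge0$, it follows that $2\sum_ts_t\le(1+2\alpha)d(L-1+T\alpha^2)$. Summing Lemma 2 and using $\Phi_1\le d$ gives
$$2\alpha\,\mathbb ER_T\le(1+\alpha^2)d+(1+\alpha^2/2)(1+2\alpha)\,d\,(L-1+T\alpha^2).$$
Both $1+\alpha^2$ and $(1+\alpha^2/2)(1+2\alpha)$ are at most $1+3\alpha$. ∎

If $\alpha=\sqrt{L/T}\le1/2$, Lemma 3 is the bound of Theorem 1. If $\alpha>1/2$, that bound equals $dT(\alpha+3\alpha^2)\ge2T$ and holds trivially.

### 4.2 Analysis of the minimax upper bound

From now on $d$ is fixed, $T$ is large, $\Lambda=\log T$, and constants in $O(\cdot)$ may depend on $d$.

We pass to a Bayesian problem by duality, as in Bubeck et al. (2015). We then charge regret to the information gained about a quantized parameter, following Russo and Van Roy (2016), Dong and Van Roy (2018) and Neu et al. (2022). The difficulty is to keep exact constants while removing one dimension from both the entropy and the cost per round.

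**Lemma 4.** *Let $\mathcal X\subset\mathbb B$ be a finite $T^{-2}$-net. Suppose that, for every finitely supported prior on environments with action sets contained in $\mathcal X$, some policy has Bayesian regret at most $b$. Then $\mathcal R(d,T)\le b+O(1)$.*

*Proof.* Consider first the game with action sets contained in $\mathcal X$. Represent a policy by the functions $q_t(A_{1:t},x_{1:t},y_{1:t-1})\in[0,1]$, the products of its action probabilities up to time $t$. They satisfy $q_0=1$ and $\sum_{x_t\in A_t}q_t=q_{t-1}$. Conversely, any family satisfying these constraints Lebesgue almost everywhere defines a policy by taking ratios. Null sets do not matter, because the rewards have densities.

These families form a convex, weak-\* compact subset of a product of $L^\infty$ spaces. In each environment, the expected regret is the integral of $q_T$ against an integrable function, so it is affine and weak-\* continuous. Kneser's theorem (1952) states that $\min\sup=\sup\min$ for a bi-affine function on a product of convex sets, when the minimizing set is compact and the function is lower semicontinuous on it. Applying it to policies and finitely supported priors gives one policy with regret at most $b$ in every environment of this game.

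For a general environment, give this policy the set $\{x\in\mathcal X:\operatorname{dist}(x,A_t)\le T^{-2}\}$, and play a point of $A_t$ nearest to its choice. This defines an environment on $\mathcal X$, except that each reward mean is shifted by at most $T^{-2}$. The shifts change the law of the interaction by at most $1/T$ in total variation. Rounding changes each $r_t$ by at most $2T^{-2}$. Since $R_T\le2T$, the additional regret is $O(1)$. ∎

Fix such a prior. Let $\mathbb E_t$ now denote posterior expectation given the past and $A_t$.

**Two quantizations.** Partition $\mathbb B$ into the central cell $\{|\theta|\le T^{-1/2}\}$ and cells in which any two points satisfy $|\theta-\theta'|\le\Lambda^{-4}|\theta|$. Cutting each dyadic shell separately, $O(\Lambda^{1+4d})$ cells suffice. Let $Z'$ be the cell of $\theta$.

Next partition the unit sphere into $O(T^{(d-1)/2})$ pieces of diameter at most $T^{-1/2}$. Outside the central cell, let $Z$ consist of $Z'$ and the piece containing $\theta/|\theta|$. On the central cell let $Z=Z'$. The entropies satisfy
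$$H(Z')=O(\log\Lambda),\qquad 2H(Z)\le(d-1)\Lambda+O(\log\Lambda).\tag{1}$$

In round $t$, let $\bar\theta=\mathbb E_t\theta$, $\vartheta=\mathbb E_t[\theta\mid Z]$ and $\vartheta'=\mathbb E_t[\theta\mid Z']$. Let $\Sigma$ and $\Sigma'$ be the posterior covariances of $\vartheta$ and $\vartheta'$. On the central cell $\vartheta=\vartheta'$. Elsewhere both lie in the convex hull of the cell, so $|\vartheta-\vartheta'|\le2\Lambda^{-4}|\vartheta'|$. Consequently
$$\operatorname{tr}\Sigma=\operatorname{tr}\Sigma'+\mathbb E_t|\vartheta-\vartheta'|^2\le2\operatorname{tr}\Sigma'+4\Lambda^{-8}|\bar\theta|^2.\tag{2}$$

**Least-squares estimates.** Let $G_t=I+\sum_{i<t}x_ix_i^\top$, $\hat\theta_t=G_t^{-1}\sum_{i<t}x_iy_i$ and $\beta=\max_{t\le T}\|\theta-\hat\theta_t\|_{G_t}$. Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011) give, for any policy and any $\delta\in(0,1)$,
$$\mathbb P\Big(\beta>1+\sqrt{d\log(1+T)+2\log(1/\delta)}\Big)\le\delta,\qquad\sum_t\|x_t\|_{G_t^{-1}}^2\le2d\log(1+T).\tag{3}$$
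In particular, $\mathbb E\beta^2=O(\Lambda)$ and $\mathbb E\beta^3=O(\Lambda^{3/2})$.

**The Bayesian policy.** Set $\alpha=\sqrt{\Lambda/T}$ and $N=\sqrt\Lambda$. In round $t$, define
$$Q=\Sigma+N\Sigma'+N^{-1}G_t^{-1},$$
and play a maximizer $x_t\in A_t$ of the index $\langle x,\bar\theta\rangle+\|x\|_Q^2/(2\alpha)$. In the next two lemmas, $\|\cdot\|$ stands for $\|\cdot\|_{Q^{-1}}$.

**Lemma 5.** *Let $\Gamma_t=(\mathbb E_t\|\vartheta\|)^2-\|\bar\theta\|^2\ge0$. Then*
$$\mathbb E_tr_t\le\frac{\|x_t\|_Q^2}{2\alpha}+\frac\alpha2\Gamma_t+\frac2{\sqrt T}.$$

*Proof.* The function $h(v)=\max_{x\in A_t}\langle x,v\rangle$ is 1-Lipschitz and positively homogeneous. There is a vector $\omega$, determined by $Z$, such that $\big|\theta-|\theta|\omega\big|\le T^{-1/2}$; on the central cell take $\omega=0$. Thus
$$\mathbb E_t[h(\theta)\mid Z]\le h\big(\mathbb E_t[\,|\theta|\mid Z]\,\omega\big)+T^{-1/2}\le h(\vartheta)+2T^{-1/2}.$$

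The index equals $\frac1{2\alpha}\|x+\alpha Q^{-1}\bar\theta\|_Q^2-\frac\alpha2\|\bar\theta\|^2$. Hence $\|x+\alpha Q^{-1}\bar\theta\|_Q$ attains its maximum $\rho$ over $A_t$ at $x_t$. By Cauchy–Schwarz, $h(\vartheta)\le\rho\|\vartheta\|-\alpha\langle Q^{-1}\bar\theta,\vartheta\rangle$. Taking expectations,
$$\mathbb E_th(\vartheta)\le\frac{\rho^2}{2\alpha}+\frac\alpha2(\mathbb E_t\|\vartheta\|)^2-\alpha\|\bar\theta\|^2=\langle x_t,\bar\theta\rangle+\frac{\|x_t\|_Q^2}{2\alpha}+\frac\alpha2\Gamma_t .$$
Finally, $\mathbb E_tr_t=\mathbb E_th(\theta)-\langle x_t,\bar\theta\rangle$. ∎

The next lemma removes one dimension from the cost per round.

**Lemma 6.** *Uniformly in $t$ and in the prior, $\mathbb E\Gamma_t\le d-1+O(\Lambda^{-1/2})$.*

*Proof.* Let $e=\vartheta-\bar\theta$. Then $\Gamma_t=\mathbb E_t\|e\|^2-\operatorname{Var}_t\|\vartheta\|$. Since $\Sigma\preceq Q$, each coordinate of $e$ in a $Q^{-1}$-orthonormal basis has variance at most one.

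Suppose first that $\|\bar\theta\|\ge\Lambda^3$. Take the first basis vector along $\bar\theta$, and let $e^{(1)}$ be the corresponding coordinate. Then
$$\|\vartheta\|=\|\bar\theta\|+e^{(1)}+\Delta,\qquad0\le\Delta\le\frac{\|e\|^2}{2\|\bar\theta\|}.$$
Since $e^{(1)}$ is centered,
$$\operatorname{Var}_t\|\vartheta\|\ge\mathbb E_t(e^{(1)})^2+2\mathbb E_t[e^{(1)}\Delta]\ge\mathbb E_t(e^{(1)})^2-\Lambda^{-3}\mathbb E_t\|e\|^3 .$$
Therefore $\Gamma_t\le d-1+\Lambda^{-3}\mathbb E_t\|e\|^3$.

Suppose next that $\|\bar\theta\|<\Lambda^3$, and let $\lambda$ be the largest eigenvalue of $Q$. Then $|\bar\theta|^2\le\Lambda^6\lambda$ and $\operatorname{tr}\Sigma'\le d\lambda/N$. By (2), $\operatorname{tr}\Sigma\le(2d/N+4\Lambda^{-2})\lambda$. Computing the trace in an eigenbasis of $Q$ gives
$$\Gamma_t\le\operatorname{tr}(Q^{-1}\Sigma)\le d-1+\frac{\operatorname{tr}\Sigma}{\lambda}\le d-1+O(\Lambda^{-1/2}).$$

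It remains to bound the third moment. Both $\vartheta-\hat\theta_t$ and $\bar\theta-\hat\theta_t$ are conditional expectations of $\theta-\hat\theta_t$, and $Q^{-1}\preceq NG_t$. Jensen's inequality gives $\mathbb E\|e\|^3\le8N^{3/2}\mathbb E\beta^3=O(\Lambda^{9/4})$, which suffices. ∎

We now convert variance into information. Let $v_t=\operatorname{Var}_t\langle x_t,\theta\rangle$, and let $I_t$ denote mutual information under the posterior.

**Lemma 7.** *We have $\|x_t\|_\Sigma^2\le2I_t(Z;y_t)+8v_t^2$ and $\|x_t\|_{\Sigma'}^2\le2I_t(Z';y_t)+8v_t^2$.*

*Proof.* Let $P$ be the posterior law of $y_t$, let $P_Z$ be its law given $Z$, and let $P_0=\mathcal N(\langle x_t,\bar\theta\rangle,1)$. Then
$$I_t(Z;y_t)=\mathbb E_t\operatorname{KL}(P_Z\|P_0)-\operatorname{KL}(P\|P_0).$$
The Donsker–Varadhan inequality with a linear test function gives $\operatorname{KL}(P_Z\|P_0)\ge\frac12\langle x_t,\vartheta-\bar\theta\rangle^2$. The first term is thus at least $\frac12\|x_t\|_\Sigma^2$.

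Let $D,D'$ be independent posterior copies of $\langle x_t,\theta-\bar\theta\rangle\in[-2,2]$. Since $\exp(u)\le1+u+4u^2$ for $|u|\le4$,
$$\operatorname{KL}(P\|P_0)\le\chi^2(P\|P_0)=\mathbb E_t\exp(DD')-1\le4v_t^2 .$$
The proof for $Z'$ is identical. ∎

Together with Lemma 4, the following lemma proves the upper bound of Theorem 2.

**Lemma 8.** *Uniformly in the prior, the Bayesian policy satisfies $\mathbb ER_T\le(d-1)\sqrt{T\Lambda}+O(\sqrt T\log\Lambda)$.*

*Proof.* Lemmas 5 and 7 give $\mathbb E_tr_t\le b_t+8Nv_t^2/\alpha$, where
$$b_t=\frac{2I_t(Z;y_t)+2NI_t(Z';y_t)+N^{-1}\|x_t\|^2_{G_t^{-1}}}{2\alpha}+\frac\alpha2\Gamma_t+\frac2{\sqrt T}\ \ge0 .$$
Since $r_t\le2$ and $N/\alpha=\sqrt T$,
$$\mathbb E_tr_t\le b_t+\min(2,\,8\sqrt T v_t^2)\le b_t+4T^{1/4}v_t .$$
Moreover $v_t\le\mathbb E_t\langle x_t,\theta-\hat\theta_t\rangle^2$, so (3) gives $\mathbb E\sum_tv_t\le2d\log(1+T)\,\mathbb E\beta^2=O(\Lambda^2)$.

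By the chain rule, $\mathbb E\sum_tI_t(Z;y_t)\le H(Z)$, and likewise for $Z'$. Here we have dropped the nonnegative information carried by the action sets. Using (1), (3) and Lemma 6,
$$\mathbb ER_T\le\frac{(d-1)\Lambda+O(\sqrt\Lambda\log\Lambda)}{2\alpha}+\frac{\alpha T}2\big(d-1+O(\Lambda^{-1/2})\big)+O(\sqrt T).$$
Substituting $\alpha=\sqrt{\Lambda/T}$ concludes the proof. ∎

### 4.3 Analysis of the lower bounds

On a curved action set, regret pays both for exploration and for estimation error (Rusmevichientong and Tsitsiklis, 2010). We use paraboloids, on which this decomposition is exact. Their scale changes geometrically over time, like that of the action sets of Li et al. (2019).

**The construction.** Let $m=d-1$ and $\theta=(\xi,1/2)$ with $\xi\sim\mathcal N(0,\Lambda^{-2}I_m)$. Set
$$c_0=\sqrt T/\Lambda^2,\qquad c_t=c_0e^{-\kappa t},\qquad\text{where }0<\kappa T\le2\log c_0 .$$
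We will repeatedly use
$$\sum_{t>i}\kappa c_t\le c_i .\tag{4}$$

Let $p_0=\Lambda^2\le p_1\le\dots\le p_T$ be deterministic numbers with $p_t\ge\Lambda^2\max(1,c_t^{-2})$. Whenever $p_t>p_{t-1}$, draw before round $t$ a signal $\xi+\mathcal N(0,(p_t-p_{t-1})^{-1}I_m)$ with independent noise.

Fix any policy. Let $\mathcal F_t$ be generated by its internal randomness, the signals up to round $t$, and the observations before round $t$. Write $\hat\xi_t=\mathbb E[\xi\mid\mathcal F_t]$. The action set is
$$A_t=\mathbb B\cap\big\{\big(u,\,-2\langle u,a_t\rangle-2c_t|u|^2\big):u\in\mathbb R^m\big\},$$
with one of two choices for $a_t$:

- in the *adaptive* construction, $a_t=\hat\xi_t$;
- in the *oblivious* construction, $a_t$ is the conditional mean of $\xi$ given only the signals up to round $t$.

The set $A_t$ is compact and contains $0$. The action indexed by $u$ has mean reward $\langle u,\xi-a_t\rangle-c_t|u|^2$. The learner's choice $u_t$ is $\mathcal F_t$-measurable, so the law of $\xi$ given $\mathcal F_t$ is $\mathcal N(\hat\xi_t,S_t)$, where
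$$S_t^{-1}=p_tI+\sum_{i<t}u_iu_i^\top .$$
The mean $\hat\xi_t$ is a function of the signals and the past actions and rewards. Hence fixing the signals and any $\xi$ with $|\xi|\le1/8$ gives an admissible environment, which is oblivious in the second construction.

Define
$$\tilde u_t=u_t-\frac{\hat\xi_t-a_t}{2c_t},\qquad\psi_t=\mathbb E\operatorname{tr}S_t,\qquad W=\sum_{t=1}^T\Big(c_t\,\mathbb E|\tilde u_t|^2+\frac{\psi_t}{4c_t}\Big).$$

**Lemma 9.** *In each construction, the worst-case expected regret of the policy over the resulting admissible environments is at least $W-o(1)$.*

*Proof.* Let $\mathcal E$ be the event that $|\xi|\le1/8$ and $|\xi-a_t|\le\min(1,c_t)/8$ for all $t$. In both constructions, $\xi-a_t$ is a mixture of centered Gaussians with covariance at most $I/p_t$. Therefore
$$\mathbb P(\mathcal E^c)\le2m(T+1)\exp\big(-\Lambda^2/(128m)\big),$$
which decays faster than any power of $T$.

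On $\mathcal E$, the unconstrained maximizer $u^\star=(\xi-a_t)/(2c_t)$ satisfies $|u^\star|\le1/16$ and $2c_t|u^\star|^2\le1/128$, and also $|a_t|\le1/4$. The corresponding action lies in $\mathbb B$, so $r_t=c_t|u_t-u^\star|^2$ on $\mathcal E$.

The variable $c_t|u_t-u^\star|^2$ has a second moment bounded by a polynomial in $T$. By Cauchy–Schwarz, its total contribution on $\mathcal E^c$ is $o(1)$. Its expectation is $c_t\mathbb E|\tilde u_t|^2+\psi_t/(4c_t)$. Thus $\mathbb E[R_T\mathbf 1_{\mathcal E}]=W-o(1)$. Since regret is nonnegative, this is a lower bound on the worst case. ∎

**Lemma 10.** *For any random orthogonal projection $P_t$ of rank at least $n$,*
$$\frac{\psi_t}{4c_t}\ge n\sqrt\kappa-\kappa c_t\Big(mp_t+\sum_{i<t}\mathbb E|P_tu_i|^2\Big).$$

*Proof.* Cauchy–Schwarz gives $n^2\le\operatorname{tr}S_t\cdot\operatorname{tr}(P_tS_t^{-1}P_t)$. Hence
$$\frac{\operatorname{tr}S_t}{4c_t}+\kappa c_t\operatorname{tr}(P_tS_t^{-1}P_t)\ge n\sqrt\kappa .$$
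Substitute the expression for $S_t^{-1}$ and take expectations. ∎

With Lemma 9, the next lemma completes the proof of Theorem 2.

**Lemma 11.** *In the adaptive construction, take $\kappa T=2\log c_0$ and $p_t=\Lambda^2\max(1,c_t^{-2})$. Then $W\ge m\sqrt{T\Lambda}-O(\sqrt T)$.*

*Proof.* Here $\tilde u_t=u_t$. Sum Lemma 10 with $P_t=I$. By (4), the terms in $\mathbb E|u_i|^2$ are absorbed by the first part of $W$, so
$$W\ge mT\sqrt\kappa-m\sum_t\kappa c_tp_t .$$
Since $c_T=1/c_0$, the last sum is at most $\Lambda^2\sum_t\kappa(c_t+c_t^{-1})\le3\Lambda^2c_0=3\sqrt T$. Finally,
$$T\sqrt\kappa=\sqrt{T(\Lambda-4\log\Lambda)}=\sqrt{T\Lambda}-o(\sqrt T).\qquad∎$$

An oblivious environment cannot keep the paraboloid centered at $\hat\xi_t$, so the learner obtains some information without paying for it. We show that most of this information lies in a small subspace.

**Lemma 12.** *Let $k\ge2$ be an integer with $2k<m$. The parameters of the oblivious construction can be chosen so that, uniformly over policies,*
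$$W\ge\left(\frac{(m-2k)\sqrt{1-2^{-k}}}{1+(1+\log k)/k}-o(1)\right)\sqrt{T\Lambda}.$$

*Proof.* Let $g_j=c_0^{\,2^{1-j}-1}$ for $0\le j\le k$. Then $g_0=c_0$, $g_1=1$ and $g_{j-1}/g_j^2=c_0$. Take $\kappa T=2(1-2^{-k})\log c_0$, so that $c_T=g_k$.

Stage $j$ consists of the rounds with $g_j\le c_t<g_{j-1}$. In this stage set $p_t=\Lambda^2g_j^{-2}$. This choice satisfies the conditions on $p_t$, and $a_t$ is constant within each stage. Summing a geometric series in each stage gives
$$\sum_t\kappa c_tp_t\le2\sum_{j=1}^k\Lambda^2g_{j-1}g_j^{-2}=2k\sqrt T.\tag{5}$$

Let $\ell=\lceil(\log k)/(k\kappa)\rceil$. The *checkpoints* of round $t$ are the positive integers among $t,t-\ell,\dots,t-k\ell$. Let $P_t$ project onto the orthogonal complement of all vectors $\hat\xi_\tau-a_i$, where $\tau$ is a checkpoint and $i\le t$. These are differences of at most $2k+1$ points, so $P_t$ has rank at least $m-2k$.

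For $i<t$, let $\tau=\tau(i,t)$ be the smallest checkpoint that is at least $i$. Then
$$P_tu_i=P_t\Big(\tilde u_i+\frac{\hat\xi_i-\hat\xi_\tau}{2c_i}\Big).$$
The sequence $(\hat\xi_t)$ is a martingale and $\tilde u_i$ is $\mathcal F_i$-measurable. Hence
$$\mathbb E|P_tu_i|^2\le\mathbb E|\tilde u_i|^2+\frac{\psi_i-\psi_\tau}{4c_i^2}.$$
Summing Lemma 10 and using (4) and (5), we obtain
$$W\ge(m-2k)T\sqrt\kappa-F-O(\sqrt T),\qquad F=\sum_{i<t\le T}\kappa c_t\,\frac{\psi_i-\psi_{\tau(i,t)}}{4c_i^2}.\tag{6}$$

The sequence $\psi_t$ is nonincreasing; extend it by zero after $T$. If $t-i\le k\ell$, then $\tau(i,t)\le i+\ell$. Otherwise we use $\psi_\tau\ge0$. By (4),
$$F\le\sum_{i=1}^T\frac{\psi_i-\psi_{i+\ell}}{4c_i}+e^{-\kappa k\ell}\sum_{i=1}^T\frac{\psi_i}{4c_i}\le\big(1-e^{-\kappa\ell}+e^{-\kappa k\ell}\big)W+\sum_{i\le\ell}\frac{\psi_i}{4c_i}.$$
The second inequality shifts the index by $\ell$ and uses $c_{i-\ell}=e^{\kappa\ell}c_i$.

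The last sum is $O(\sqrt T)$, because $\psi_i\le m\Lambda^{-2}$ and $1/c_i=O(\Lambda^2/\sqrt T)$ for $i\le\ell$. Also $1-e^{-\kappa\ell}\le(\log k)/k+\kappa$ and $e^{-\kappa k\ell}\le1/k$. Substituting these bounds in (6) proves the lemma. ∎

For large $d$, the choice $k=\lceil\sqrt{d\log d}\,\rceil$ makes the constant in Lemma 12 equal to $d-O(\sqrt{d\log d})$, with a universal implied constant. The remaining dimensions are covered by enlarging $C$. With Lemma 9 and Theorem 2, this proves Theorem 3.

## 5 Practical considerations

**Choice of $\alpha$.** A single parameter sets the bonus, the reward shift and the discount. Lemma 3 describes the effect of mistuning it. Multiplying $\alpha$ by a fixed factor $f$ multiplies the leading term of the bound by $(f+1/f)/2$. Misjudging the horizon by a factor of two thus increases that term by about 6%.

**Computational cost.** The matrix $V_t^{-1}$ can be maintained with $O(d^2)$ operations per round by the Sherman–Morrison formula. With $K$ actions, maximizing the index takes $O(Kd^2)$ operations. On an ellipsoid it is a trust-region problem. On a general polytope it is a convex maximization problem and can be hard, as it is for OFUL.

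## 6 Conclusion

The minimax regret of linear bandits with adaptive action sets and standard Gaussian noise is asymptotic to $(d-1)\sqrt{T\log T}$ in every dimension $d\ge2$. A variance bonus with a discounted estimator comes within a factor $d/(d-1)$ of this value, and oblivious action sets lower the constant by at most $O(\sqrt{d\log d})$. We have not determined the oblivious constant in a fixed dimension, nor found an efficient policy that attains exactly $d-1$.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NIPS*.
- N. Abe, A. Biermann and P. Long (2003). Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- E. Contal, V. Perchet and N. Vayatis (2014). Gaussian process optimization with mutual information. *ICML*. Erratum in arXiv:1311.4825.
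- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- S. Dong and B. Van Roy (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- H. Kneser (1952). Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris*.
- J. Z. Kolter and A. Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- H. Lee and M. Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- L. Li, W. Chu, J. Langford and R. Schapire (2010). A contextual-bandit approach to personalized news article recommendation. *WWW*.
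- Y. Li, Y. Wang and Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Y. Li, Y. Wang, X. Chen and Y. Zhou (2021). Tight regret bounds for infinite-armed linear contextual bandits. *AISTATS*.
- G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz (2022). Lifting the information ratio: an information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*.
- P. Rusmevichientong and J. Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research*.
- Y. Russac, C. Vernade and O. Cappé (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- N. Z. Shor (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.
- Wang (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
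- M. Ying, K. Khamaru and C.-H. Zhang (2023). Adaptive linear estimating equations. *NeurIPS*.
- T. Zhang (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.
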